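# GLOBAL OPTIMIZATION OF MAX–MIN EVENT NETWORKS WITH UNIQUE PATHS AND INDEPENDENT DURATIONS BY STOCHASTIC GENERALIZED GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## 1. NONCONVEX TIMING PROBLEMS FOR DISCRETE-EVENT SYSTEMS

The choice of planned times in a network of events with random durations leads to the problem

$$\text{minimize } [F(x)=\mathbf E f(x,\tau)],\qquad x\in R^n. \tag{1}$$

The events are numbered $1,\dots,n$, and node $0$ marks the origin of time, $S_0=0$. The network has a set $\mathcal A$ of $m$ arcs $(j,k)$, $0\le j<k\le n$, with real random durations $\tau_{jk}$. Depending on its type, event $k$ occurs at the time

$$S_k=\max\{x_k,\ S_j+\tau_{jk}:(j,k)\in\mathcal A\}\quad\text{or}\quad S_k=\min\{x_k,\ S_j+\tau_{jk}:(j,k)\in\mathcal A\}. \tag{2}$$

We call the quantities in braces the inputs of node $k$. Each gap between an event and one of its inputs has a price:

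$$f(x,\tau)=\sum_k b_k|S_k-x_k|+\sum_{(j,k)\in\mathcal A}a_{jk}|S_k-S_j-\tau_{jk}|+\sum_k\varphi_k(S_k). \tag{3}$$

The function $F$ is in general nonconvex and nonsmooth. Ermol'ev and Norkin [1] developed the stochastic generalized gradient method for performance functions built from maxima and minima, and their conveyer line is a special case of (1)–(3). They proved that the limit points of the method are stationary, provided the stationary values contain no interval. Later general theories [2, 3] also stop at stationarity. For general nonsmooth functions the method can be attracted to points that are not minima [4].

We ask for which networks such a method finds the global minimum $F^*$. We use three conditions.

**A1.** The durations $\tau_{jk}$ are independent and integrable.

**A2.** The functions $\varphi_k$ are nonnegative, convex and Lipschitzian, and $a_{jk}\ge0$. There is $\kappa>0$ such that all $b_k\ge\kappa$ and the arcs with $a_{jk}\ge\kappa$, taken without orientation, connect every node to node $0$.

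**A3 (unique paths).** Any two of the nodes $1,\dots,n$ are joined by at most one directed path.

No relation among the prices is required, and the distributions may have any shape. The main result is that under A1–A3

$$\frac{F(x)-F^*}{F(x)+F^*}\le\frac{s(x)}{\kappa},\qquad s(x)=\limsup_{y\to x}\frac{(F(x)-F(y))^+}{\|y-x\|_\infty}, \tag{4}$$

for all $x$, with $0/0=0$. At points of differentiability, $s(x)=\|\nabla F(x)\|_1$. Thus every local minimum is global, and the constant in (4) depends neither on the size of the network nor on the distributions.

Under A1–A3 we also prove that the stochastic generalized gradient method, with a vanishing perturbation of the data, converges almost surely in value to $F^*$. A version with averaging reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ simulation runs, the optimal order even for convex problems.

Condition A3 is exact. Every acyclic graph that violates it carries a problem that satisfies A1, A2 and has a nonglobal local minimum. Without A3, even approximate solution is NP-hard.

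The closest earlier results concern lines and special assembly systems.

- Planned lead times on a line were studied by Yano [5]. When only final tardiness is penalized, the problem reduces [6] to the inventory model of Clark and Scarf [7].
- For assembly systems with a penalty on final delivery, optimal plans are described by newsvendor equations [8, 9].
- Begen and Queyranne [10] solve appointment scheduling on a line under a monotonicity condition on the prices, which makes the objective convex.
- Gradient methods converge globally for base-stock policies and related control problems [11–13]. Those proofs rest on dynamic programming, which is also the natural tool for a line. They do not apply directly to (2), where parallel branches merge and no event responds to the state of the whole network.

Two ideas used below are classical: backward propagation of convexity [7], and convexity of decision problems in which every agent knows the data of its predecessors [14]. The new point is that, with unique paths, the sign of one partial derivative per node controls the signs of all the random multipliers.

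Section 2 gives examples, and Section 3 proves (4). Sections 4 and 5 treat the two methods. Section 6 contains the converse results.

## 2. EXAMPLES OF NETWORKS WITH UNIQUE PATHS

### 2.1. Conveyer Line and Appointment System

Let the arcs be $(k-1,k)$ and let all nodes be of maximum type. Machine $k$ is switched on at time $x_k$ and starts work at time $S_k$. The first two sums in (3) price the waiting of the machines and of the part. This is the model of [1, Sec. 2.3]. It also describes a server whose customers have appointments $x_k$.

Take two machines, zero durations and $\varphi_k=0$. The slope of $F(\cdot,1)$ changes at zero from $-b_1$ to $a_{01}-a_{12}$. Hence $F$ is nonconvex when $a_{12}>a_{01}+b_1$, that is, when processing adds enough value to the part.

### 2.2. Assembly and Distribution Systems

An operation starts when its planned time has come and all its components are ready. Its completion may release several later operations. Every tree satisfies A3, whatever the orientation of its arcs. Undirected cycles are allowed too: A3 holds in every two-level system in which components are shared among products. The functions $\varphi_k$ can represent penalties for missing fixed due dates.

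### 2.3. Networks with Redundancy and Time-Outs

A node of minimum type reacts to the first of several signals, or to a time-out $x_k$. Its terms in (3) price the unused part of the reserved interval and the lag of the remaining signals. Nodes of the two types may be mixed in any way.

A line through which several parts move usually violates A3. General queueing networks are therefore outside the scope of our positive results.

## 3. SUPPORT PROPERTY OF THE PERFORMANCE FUNCTION

We first consider a more general recursion, which may contain further controls $u\in R^d$. Let $P(k)=\{j\ge1:(j,k)\in\mathcal A\}$, and let $\theta_1,\dots,\theta_n$ be independent random elements. Put

$$Y_k=\max\{x_k,\ h_k(Y_{P(k)},u,\theta_k)\},\qquad \Phi(x,u)=\mathbf E\sum_k c_k(Y_k). \tag{5}$$

We assume the following:

- The $c_k$ are convex, Lipschitzian and differentiable. They need not be monotone.
- The $h_k$ are measurable, and $h_k(\cdot,\cdot,\theta)$ is convex and Lipschitzian uniformly in $\theta$.
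- For each fixed $(s,u)$, the variable $h_k(s,u,\theta_k)$ is integrable and has no atoms, and $h_k(\cdot,\cdot,\theta_k)$ is almost surely differentiable at $(s,u)$.

For a node without incoming arcs we also allow $Y_k=x_k$. Let $\Sigma_k$ be the $\sigma$-algebra generated by $\theta_k$ and by the $\theta_i$ of all nodes from which $k$ can be reached.

**THEOREM 3.1.** Let A3 and the assumptions above hold. Then $\Phi$ is differentiable. If $\partial\Phi(x,u)/\partial x_k>0$ for all $k$, then for all $(y,v)$

$$\Phi(y,v)\ge\Phi(x,u)+\langle\nabla\Phi(x,u),(y-x,v-u)\rangle. \tag{6}$$

Moreover, the left-hand side may be replaced by $\mathbf E\sum_k c_k(Z_k)$ for any integrable $\Sigma_k$-measurable variables $Z_k$ such that $Z_k\ge\max\{y_k,h_k(Z_{P(k)},v,\theta_k)\}$.

**Proof.** Fix $(x,u)$. The proof has four steps.

$1^0$. *Multipliers.* The element $\theta_k$ is independent of $Y_{P(k)}$. Hence, almost surely, $h_k$ is differentiable at $(Y_{P(k)},u)$ and its value differs from $x_k$. So each $Y_k$ is almost surely differentiable at $(x,u)$. By dominated convergence, $\Phi$ is differentiable and may be differentiated under the expectation sign.

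For $j\in P(k)$, let $\eta_{jk}(s)$ be the random value of $h_k$ when the argument $Y_j$ is replaced by the number $s$. For $j=n,\dots,1$ define bounded deterministic functions

$$V_j(s)=c_j'(s)+\sum_{k:\,j\in P(k)}V_{jk}(s),\qquad V_{jk}(s)=\mathbf E\big[V_k(\eta_{jk}(s))\,1\{\eta_{jk}(s)>x_k\}\,\eta_{jk}'(s)\big]. \tag{7}$$

By A3, distinct nodes of $P(k)$ have no common ancestor among $1,\dots,n$, where a node counts as its own ancestor. Thus $\Sigma_j$ is independent of the random function $\eta_{jk}(\cdot)$. Write $I_k=1\{Y_k>x_k\}$. For every integrable $\Sigma_j$-measurable $U$, Fubini's theorem gives

$$\mathbf E[V_k(Y_k)\,I_k\,\partial_jh_k\cdot U]=\mathbf E[V_{jk}(Y_j)\,U]. \tag{8}$$

Here and below, the derivatives of $h_k$ are taken at $(Y_{P(k)},u)$.

$2^0$. *A summation identity.* For integrable $\Sigma_k$-measurable $U_k$, and for $(y,v)$ fixed, put

$$r_k=U_k-(1-I_k)(y_k-x_k)-I_k\Big(\sum_{j\in P(k)}\partial_jh_k\cdot U_j+\langle\nabla_uh_k,v-u\rangle\Big).$$

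Multiply by $V_k(Y_k)$, take expectations and sum over $k$. By (7) and (8),

$$\sum_k\mathbf E[c_k'(Y_k)U_k]=\sum_kp_kV_k(x_k)(y_k-x_k)+\langle w,v-u\rangle+\sum_k\mathbf E[V_k(Y_k)r_k], \tag{9}$$

where $p_k=\mathbf P\{Y_k=x_k\}$ and $w=\sum_k\mathbf E[V_k(Y_k)I_k\nabla_uh_k]$.

Let $U_k$ be the derivative of $Y_k$ in the direction $(y-x,v-u)$. The chain rule gives $r_k=0$, so

$$\partial\Phi/\partial x_k=p_kV_k(x_k),\qquad \nabla_u\Phi=w. \tag{10}$$

The hypothesis of the theorem therefore implies $V_k(x_k)>0$ for all $k$.

$3^0$. *Signs of the multipliers.* We show by backward induction that every $V_j$ is nondecreasing. Suppose that this holds for all $k>j$. For such $k$ the function

$$W_k(t)=\int_{x_k}^{\max\{t,x_k\}}V_k(z)\,dz$$

is convex and nondecreasing, and $V_k(t)1\{t>x_k\}$ is a subgradient of it at $t$. Hence $s\mapsto W_k(\eta_{jk}(s))$ is convex. For each $s$, the expression under the expectation in (7) is almost surely a subgradient of this function at $s$. Subgradients of a convex function are monotone, so $V_{jk}$ is nondecreasing. The same holds for $c_j'$, and hence for $V_j$.

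Since $Y_k\ge x_k$, it follows that $V_k(Y_k)\ge V_k(x_k)>0$.

$4^0$. *Comparison.* Take $U_k=Z_k-Y_k$. If $I_k=0$, then $r_k=Z_k-y_k\ge0$. If $I_k=1$, then $r_k\ge0$ by convexity of $h_k$. The last sum in (9) is thus nonnegative. Also $c_k(Z_k)-c_k(Y_k)\ge c_k'(Y_k)U_k$. With (10) this proves the last assertion. Taking for $Z_k$ the variables (5) at $(y,v)$ gives (6). Q.E.D.

We return to (1)–(3). Call the problem *regular* if the durations have no atoms and the $\varphi_k$ are differentiable. In a regular problem, for each $x$ the inputs of every node are almost surely distinct. Therefore $F$ is continuously differentiable and $\nabla F=\mathbf E\nabla f$.

For $\delta>0$, define $F_\delta$ by replacing $\tau_{jk}$ with $\tau_{jk}+\delta\zeta_{jk}$ and $\varphi_k(s)$ with $\mathbf E\varphi_k(s+\delta\zeta)$. The variables $\zeta$ are uniform on $[-1,1]$ and independent of each other and of $\tau$. The perturbed problem is regular and inherits A1–A3. Put $F_0=F$ and

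$$L=2\sum b_k+2\sum a_{jk}+\sum\operatorname{Lip}\varphi_k.$$

**LEMMA 3.1.** Under A1 and A2 the following assertions hold.

(i) $|f(x,\tau)-f(y,\tau)|\le L\|x-y\|_\infty$, and $|F_\delta-F_{\delta'}|\le2nL|\delta-\delta'|$ for $\delta,\delta'\ge0$.

(ii) $\|x-y\|_\infty\le(F(x)+F(y))/\kappa$. In particular, $F$ has compact level sets.

(iii) If the durations have densities bounded by $M$ and the $\varphi_k'$ are Lipschitzian, then

$$\|\nabla F(x)-\nabla F(y)\|_1\le H\|x-y\|_\infty,\qquad H=8Lm^2M+\sum\operatorname{Lip}\varphi_k'.$$

For arbitrary original data, $F_\delta$ satisfies this inequality with $H_\delta=5Lm^2/\delta$.

**Proof.** (i) Each $S_k$ is 1-Lipschitzian in $\|x\|_\infty$. It changes by at most $k\epsilon$ when every duration changes by at most $\epsilon$. Both bounds now follow from (3).

(ii) Join $0$ to $k$ by a simple undirected path whose arcs have prices at least $\kappa$. Let $T_k$ be the signed sum of the durations along this path. The triangle inequality gives $|x_k-T_k|\le f(x,\tau)/\kappa$. Add the same inequality for $y$ and take expectations.

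(iii) Let $r=\|x-y\|_\infty$. There are at most $m^2$ pairs of inputs that belong to a common node. The difference within each pair contains a duration independent of its other terms, so it has a density bounded by $M$. Outside an event of probability $4rMm^2$, all these differences at $x$ exceed $2r$ in modulus. In that case the same inputs are selected in (2) at $x$ and at $y$, and

$$\|\nabla f(x,\tau)-\nabla f(y,\tau)\|_1\le r\sum\operatorname{Lip}\varphi_k'.$$

On the exceptional event this norm is at most $2L$. For $F_\delta$ we have $M=1/(2\delta)$ and $\sum\operatorname{Lip}\varphi_k'\le L/\delta$. Q.E.D.

**THEOREM 3.2.** Let A1–A3 hold.

(a) If the problem is regular and $\|\nabla F(x)\|_\infty<\kappa$, then

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle\quad\text{for all }y. \tag{11}$$

(b) Inequality (4) holds for all $x$, whether or not the problem is regular. In particular, every local minimum of $F$ is global.

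**Proof.** (a) Put $\sigma_k=1$ for maximum nodes and for node $0$, and $\sigma_k=-1$ for minimum nodes. The variables $Y_k=\sigma_kS_k$ satisfy (5) with thresholds $\sigma_kx_k$, with $\theta_k=(\tau_{jk})_j$, and with

$$h_k=\max_{(j,k)\in\mathcal A}\sigma_k(\sigma_jY_j+\tau_{jk}),\qquad Y_0=0.$$

These $h_k$ satisfy the assumptions on (5). The moduli in (3) equal $Y_k-\sigma_kx_k$ and $Y_k-\sigma_k(\sigma_jY_j+\tau_{jk})$. Consequently

$$F(x)=\Phi(\sigma_1x_1,\dots,\sigma_nx_n)-\sum_kb_k\sigma_kx_k+\text{const},$$

where $c_k(s)$ is $\varphi_k(\sigma_ks)$ plus a linear function. The partial derivatives of $\Phi$ equal $b_k+\sigma_k\,\partial F/\partial x_k$ and are positive. So (6) gives (11).

(b) Let $x^*$ be a minimum point, and first let the problem be regular. If $\|\nabla F(x)\|_1\ge\kappa$, then (4) holds because $F^*\ge0$. Otherwise (11) and Lemma 3.1(ii) give

$$F(x)-F^*\le\|\nabla F(x)\|_1\|x-x^*\|_\infty\le\|\nabla F(x)\|_1\,(F(x)+F^*)/\kappa.$$

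In the general case take $s'>s(x)$. The point $x$ is a strict local minimum of $F+s'\|\cdot-x\|_\infty$. Since $F_\delta\to F$ uniformly, the functions $F_\delta+s'\|\cdot-x\|_\infty$ have local minima $x_\delta\to x$. At these points $\|\nabla F_\delta(x_\delta)\|_1\le s'$. Apply (4) to $F_\delta$ at $x_\delta$, let $\delta\to0$, and then let $s'\downarrow s(x)$. Q.E.D.

The theorem extends to bounds on expected waiting times, which in general define a nonconvex feasible set.

**COROLLARY 3.1.** Let A1–A3 hold and let the problem be regular. Let $F^1,\dots,F^r$ be expectations of costs (3) on the same network, with arbitrary nonnegative prices and with nonnegative, convex, differentiable Lipschitzian $\varphi_k$. Then every Karush–Kuhn–Tucker point of $F$ on

$$X=\{x: F^i(x)\le d_i,\ i=1,\dots,r\}$$

is a global minimum of $F$ on $X$.

**Proof.** Let $\lambda_i\ge0$ be the multipliers at $x$. The function $F+\sum\lambda_iF^i$ has the form (1)–(3), satisfies A2, and has zero gradient at $x$. By (11) it is minimal at $x$. For $y\in X$, complementary slackness gives

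$$F(y)\ge F(y)+\sum\lambda_i(F^i(y)-d_i)\ge F(x).\qquad\text{Q.E.D.}$$

**Remark 3.1.** In Corollary 3.1 all stationary points have the same value. The hypothesis on stationary values in [1, Theorem 5.1] therefore holds automatically. Whenever the other hypotheses of that theorem hold, the limit points of the projection method of [1] are global minima.

**Remark 3.2.** If the durations have atoms, stationarity in Clarke's sense is not sufficient. Take a line of three maximum nodes with unit prices, $\tau_{01}=-1$, $\tau_{12}=\tau_{23}=0$, and

$$\varphi_1(s)=\tfrac12|s+1|,\qquad\varphi_2(s)=\tfrac52|s-1|,\qquad\varphi_3(s)=|s+1|.$$

Near zero, up to a constant,

$$F(x)=\tfrac12x_1-\tfrac32\max\{x_1,x_2\}+3\max\{x_1,x_2,x_3\}-x_2-x_3.$$

The gradients $(\frac12,\frac12,-1)$ and $(-1,-1,2)$ occur arbitrarily near zero, so zero is Clarke stationary. Yet $F$ decreases when $x_1$ is reduced. This is why the methods below perturb the durations. Perturbing the argument, as in [1, Remark 4.2], guarantees only Clarke stationarity.

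## 4. GLOBAL CONVERGENCE OF THE STOCHASTIC GENERALIZED GRADIENT METHOD

Starting from any $x^0\in R^n$, consider the method

$$x^{t+1}=x^t-\rho_t\xi^t,\qquad t=0,1,\dots \tag{12}$$

The steps $\rho_t>0$ are deterministic. The vector $\xi^t$ is the gradient at $x^t$ of the cost in a new independent run of the network with perturbation level $\delta_t$. One forward and one backward pass compute it in $O(m)$ operations. In the cases considered below, $\|\xi^t\|_1\le L$ and the conditional mean of $\xi^t$ is $\nabla F_{\delta_t}(x^t)$. A norm without a subscript is Euclidean.

We use the Robbins–Siegmund theorem [15] in the following form. Let $u_t,v_t\ge0$ be adapted, and suppose that

$$\mathbf E[u_{t+1}\mid\text{past}]\le u_t-v_t+\beta_t,\qquad\beta_t\ge0,\quad\sum\beta_t<\infty.$$

Then almost surely $u_t$ has a finite limit and $\sum v_t<\infty$.

**THEOREM 4.1.** Let A1–A3 hold.

(a) Suppose that the durations have bounded densities, the $\varphi_k'$ are Lipschitzian, and $\delta_t=0$. If $\sum\rho_t=\infty$ and $\sum\rho_t^2<\infty$, then $x^t$ converges almost surely to a global minimum point. If instead $N$ steps are made with $\rho_t=N^{-1/2}$, then

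$$\frac1N\sum_{t<N}\mathbf EF(x^t)-F^*=O(N^{-1/2}).$$

(b) Suppose only that $\delta_t>0$, $\delta_t\downarrow0$, $\sum\rho_t=\infty$ and $\sum\rho_t^2/\delta_t<\infty$. Then almost surely $F(x^t)\to F^*$, the sequence $x^t$ is bounded, and all its limit points are global minima.

**Proof.** (a) Fix a minimum point $x^*$. Put $\Delta=F-F^*$, $G=F+F^*$, $C=\sqrt n/\kappa^2$, and

$$U(x)=\tfrac12\|x-x^*\|^2+C\,G(x)^2.$$

For $g=\nabla F(x)$ we claim that

$$\langle\nabla U(x),g\rangle=\langle g,x-x^*\rangle+2CG\|g\|^2\ge\Delta. \tag{13}$$

If $\|g\|<\kappa$, this follows from (11). If $\|g\|\ge\kappa$, Lemma 3.1(ii) bounds the first term below by $-\sqrt n\,\|g\|G/\kappa$, while the second term is at least $2\sqrt n\,\|g\|G/\kappa$. Their sum is then at least $G\ge\Delta$.

Let $x^+=x-\rho\xi$. By Lemma 3.1,

$$\mathbf E[F(x^+)\mid x]\le F(x)-\rho\|g\|^2+\tfrac12H\rho^2L^2,\qquad|F(x^+)-F(x)|\le\rho L^2. \tag{14}$$

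Expand both squares in $U(x^+)$ and use (13), (14):

$$\mathbf E[U(x^+)\mid x]\le U(x)-\rho\Delta+\rho^2L^2\big(\tfrac12+CHG+CL^2\big).$$

Since $G=\Delta+2F^*$, for $\rho\le1/(2CHL^2)$ we obtain

$$\mathbf E[U(x^+)\mid x]\le U(x)-\tfrac12\rho\Delta+K\rho^2,\qquad K=L^2\big(\tfrac12+CL^2+2CHF^*\big). \tag{15}$$

For a constant step in this range, summation gives

$$\frac1N\sum_{t<N}\mathbf E\Delta(x^t)\le\frac{2U(x^0)}{\rho N}+2K\rho. \tag{16}$$

This proves the rate.

For square-summable steps, (15) holds for all large $t$. By (14), (15) and the Robbins–Siegmund theorem, $F(x^t)$ and $U(x^t)$ converge and $\sum\rho_t\Delta(x^t)<\infty$. Hence $F(x^t)\to F^*$, and $\|x^t-x^*\|$ converges. Almost surely this holds for all $x^*$ in a countable dense subset of the solution set, and hence for every solution. The bounded sequence $x^t$ has a limit point, which is a solution. Taking it as $x^*$ shows that $x^t$ converges to it.

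(b) Write $u_t=F_{\delta_t}(x^t)$ and $g^t=\nabla F_{\delta_t}(x^t)$. By (14) and Lemma 3.1,

$$\mathbf E[u_{t+1}\mid\text{past}]\le u_t-\rho_t\|g^t\|^2+\tfrac52L^3m^2\rho_t^2/\delta_t+2nL(\delta_t-\delta_{t+1}).$$

So almost surely $u_t$ has a finite limit and $\liminf\|g^t\|=0$. Apply (4) to $F_{\delta_t}$ along a subsequence on which $g^t\to0$. Since $\min F_{\delta_t}\to F^*$, the limit of $u_t$ is $F^*$. The assertions now follow from Lemma 3.1(i), (ii). Q.E.D.

## 5. METHOD WITH AVERAGING FOR ARBITRARY DISTRIBUTIONS

Bound (16) deteriorates as the perturbation level tends to zero. To retain the order $\varepsilon^{-2}$, we reduce $\delta$ gradually and keep the iterates in the region where (11) holds. We use the averaging scheme of [16, 17], which controls the function at every point where a gradient is evaluated.

Let a point $\bar x$ and a bound $B\ge F(\bar x)$ be given. Put

$$\gamma=\frac{\kappa^2}{20Lm^2},\qquad q=\frac{\gamma}{32nL},\qquad\delta_0=\frac B{5nL},\qquad\Delta_\delta=F_\delta-\min F_\delta.$$

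Let $Q$ be the cube $\{x:\|x-\bar x\|_\infty\le3B/\kappa\}$. Its diameter is $D=6\sqrt n\,B/\kappa$. Note that $\gamma\le L$, $q\le1/4$ and $n\le m$.

Suppose that $0<\delta\le\delta_0$ and $\Delta_\delta(x)\le\gamma\delta$. Then

$$F(x)-F^*\le5nL\delta,\qquad x\in Q,\qquad\|\nabla F_\delta(x)\|^2\le2H_\delta\Delta_\delta(x)<\kappa^2. \tag{17}$$

The first two statements follow from Lemma 3.1(i), (ii). The third is the usual bound for a function with a Lipschitzian gradient. In particular, $F_\delta$ satisfies (11) at $x$.

One *stage* of the method has a fixed level $\delta$ and an integer parameter $A$. Starting from $z^1=x^0$, it performs for $t=1,\dots,2A$ the steps

$$x^t=\frac{(A+t-1)x^{t-1}+z^t}{A+t},\qquad z^{t+1}=\Pi_Q(z^t-\rho\xi^t),\qquad\rho=\frac D{L\sqrt{2A}}. \tag{18}$$

Here $\xi^t$ is a stochastic gradient of $F_\delta$ at $x^t$, and $\Pi_Q$ is the projection onto $Q$.

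**LEMMA 5.1.** Let A1–A3 hold, and let $0<\delta\le\delta_0$, $\eta=\gamma\delta$ and $0<\beta<1$. Suppose that $\Delta_\delta(x^0)\le\eta/2$ and

$$A\ge32\,(LD/\eta)^2\big(1+\sqrt{8\ln(1/\beta)}\big)^2. \tag{19}$$

Then $\Delta_\delta(x^{2A})\le\eta/4$ with probability at least $1-\beta$.

**Proof.** Let $x^*$ minimize $F_\delta$. By (17), $x^*$ and $x^0$ lie in $Q$, and hence so do all $x^t$. Write $g^t=\nabla F_\delta(x^t)$ and $\Delta_t=\Delta_\delta(x^t)$.

The projection is nonexpansive, so for $t\le2A$

$$\sum_{i\le t}\langle\xi^i,z^i-x^*\rangle\le\frac{D^2}{2\rho}+\rho L^2A=LD\sqrt{2A}.$$

The martingale differences $\langle g^i-\xi^i,z^i-x^*\rangle$ are bounded by $2LD$. By the maximal form of Azuma's inequality, with probability at least $1-\beta$ we have, for all $t\le2A$,

$$\sum_{i\le t}\langle g^i,z^i-x^*\rangle\le LD\sqrt{2A}\,\big(1+\sqrt{8\ln(1/\beta)}\big)\le A\eta/4. \tag{20}$$

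On this event we prove by induction that

$$(A+t)\Delta_t\le A\Delta_0+\sum_{i\le t}\langle g^i,z^i-x^*\rangle\le3A\eta/4. \tag{21}$$

Suppose that (21) holds for $t-1$. Then $\Delta_{t-1}\le3\eta/4$. Also $\|x^t-x^{t-1}\|\le D/A$ and $LD/A\le\eta/4$, so $\Delta_t\le\eta$. Thus (11) is valid at $x^t$. Apply it with $y=x^*$ and with $y=x^{t-1}$:

$$\Delta_t\le\langle g^t,x^t-x^*\rangle,$$

$$(A+t-1)(\Delta_t-\Delta_{t-1})\le(A+t-1)\langle g^t,x^t-x^{t-1}\rangle=\langle g^t,z^t-x^t\rangle.$$

Adding these inequalities and using (20) proves (21) for $t$. At $t=2A$ we obtain the assertion. Q.E.D.

The complete method has two parts.

1. Run (12) on $F_{\delta_0}$ from $\bar x$ with a constant step, and select one iterate uniformly at random.
2. Perform stages (18) at the levels $\delta_0,(1-q)\delta_0,(1-q)^2\delta_0,\dots$, each starting from the preceding output. Stop after the first stage with $5nL\delta\le\varepsilon$.

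**THEOREM 5.1.** There is a universal polynomial $\mathcal P$ with the following property. Let A1–A3 hold, $0<\varepsilon\le B$ and $0<\alpha<1$. With parameters that depend only on $n,m,L,\kappa,B,\varepsilon,\alpha$, the method returns a point $x$ such that $F(x)\le F^*+\varepsilon$ with probability at least $1-\alpha$. It uses at most

$$\mathcal P(m,L/\kappa,1/\alpha)\,(B/\varepsilon)^2$$

simulation runs.

**Proof.** In this proof, "polynomial" means bounded by a universal polynomial in $m$, $L/\kappa$ and $1/\alpha$.

Apply (16) to $F_{\delta_0}$. We have

$$F_{\delta_0}(\bar x)\le2B,\qquad U(\bar x)\le24nB^2/\kappa^2,\qquad H_{\delta_0}=25nm^2L^2/B.$$

The ratios $K/L^2$ and $B/(\gamma\delta_0)$ are polynomial. Take the step equal to $B/L^2$ divided by a sufficiently large polynomial. A polynomial number of iterations then makes the right-hand side of (16) at most $\alpha\gamma\delta_0/4$. By Markov's inequality, the selected iterate satisfies $\Delta_{\delta_0}\le\gamma\delta_0/2$ with probability at least $1-\alpha/2$.

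Suppose that a stage at level $\delta$ ends with $\Delta_\delta\le\gamma\delta/4$. For $\delta'=(1-q)\delta$, Lemma 3.1(i) gives

$$\Delta_{\delta'}\le\gamma\delta/4+4nLq\delta=3\gamma\delta/8\le\gamma\delta'/2.$$

So Lemma 5.1 applies to the next stage.

Number the stages $r=0,1,\dots$ backward from the last one. In stage $r$ take $\beta=\alpha2^{-r-2}$ and the least $A$ that satisfies (19). The total probability of failure is at most $\alpha$. If no failure occurs, (17) shows that the output is $\varepsilon$-optimal.

The level of stage $r$ is at least $(1-q)^{1-r}\varepsilon/(5nL)$. The total length of the stages is therefore at most a polynomial times

$$(B/\varepsilon)^2\sum_{r\ge0}(1-q)^{2r}\big(r+1+\ln(1/\alpha)\big).$$

Since $1/q$ is polynomial, so is this sum. Q.E.D.

**Remark 5.1.** The exponent 2 cannot be reduced. For one node with unit prices, $F(x)=\mathbf E|x-\tau|$. Let $\tau\in\{0,1\}$ with $\mathbf P\{\tau=1\}=\frac12\pm2\varepsilon$. Any $\varepsilon$-optimal point reveals the sign, and distinguishing these two laws takes on the order of $\varepsilon^{-2}$ observations.

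## 6. NETWORKS WITH MULTIPLE PATHS

In this section all nodes are of maximum type. Negative durations are used only for convenience. Adding $c(k-j)$ to every $\tau_{jk}$ makes them positive for large $c$, and merely translates $x_k$, $S_k$ and the argument of $\varphi_k$ by $ck$. We write

$$\omega(t)=\min\{1,(1-t)^+\},$$

so that $(s+1-\max\{w,s\})^+=\omega(w-s)$.

**THEOREM 6.1.** Take any acyclic graph on the nodes $1,\dots,n$ that violates A3, and add the arcs $(0,k)$ for all $k$. There exist positive prices and independent bounded durations with bounded densities such that, with $\varphi_k=0$, the function $F$ has a local minimum that is not global.

**Proof.** The graph contains two distinct paths from some $j\ge1$ to some $k$ that have no common interior node. At least one of them, say the first, has an interior node. Let $i$ be its last interior node.

Choose the durations as follows:

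- $\tau_{0j}=R$, where $R=0$ with probability $2/3$ and $R=10$ with probability $1/3$;
- duration $1$ on the last arc of the second path;
- duration $0$ on the other arcs of the two paths;
- duration $-20$ on all remaining arcs.

Put the price $1/4$ on $(0,j)$ and on the arcs of the first path up to $i$. Put $b_i=1/4$ and $a_{ik}=1$. For the moment let all other prices be zero, and denote the objective by $F^0$.

The longest path from $j$ to $i$ has length zero, and only $R$ is random. Hence $S_i=\max\{w,R\}$ for a number $w\ge x_i$ that depends on $x$. Also $S_k\ge\max\{S_i,R+1\}$. The gaps along the first path telescope, and we obtain

$$F^0(x)\ge\mu(w)+\tfrac14(w-x_i),\qquad\mu(w)=\mathbf E\big[\tfrac14|w-R|+\omega(w-R)\big].$$

The slopes of $\mu$ on $(1,10)$, $(10,11)$ and $(11,\infty)$ are $1/12$, $-1/12$ and $1/4$. Therefore $F^0(x)\ge\mu(x_i)$ whenever $x_i\ge1$. Equality holds if $x_i\in[1,12]$ and all other coordinates equal $-20$. We have

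$$\mu(1)=\tfrac{15}{12},\qquad\mu(10)=\tfrac{24}{12},\qquad\mu(11)=\tfrac{23}{12},\qquad\mu(12)=\tfrac{26}{12}.$$

Now add $\kappa>0$ to all prices. The new objective $F\ge F^0$ has compact level sets and tends pointwise to $F^0$ as $\kappa\to0$. For small $\kappa$, its minimum over the slab $10\le x_i\le12$ is less than $24/12$, whereas $F\ge24/12$ on the boundary of the slab. This minimum is thus attained in the interior. Its value is at least $23/12$, while $F^*<16/12$.

These gaps persist when $F$ is replaced by $F_\delta$ with small $\delta$, which supplies the bounded densities. Q.E.D.

**Remark 6.1.** Independence is also essential. The same proof applies to a line of two nodes with the dependent durations $\tau_{01}=R$ and $\tau_{02}=R+1$. The empirical distribution of observed vectors $\tau$ is generally not a product, so Theorem 3.2 does not cover the usual empirical mean. It does cover the product of the marginal empirical distributions.

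**THEOREM 6.2.** There is $c>0$ such that finding a point with $F(x)\le(1+c)F^*$ is NP-hard for problems that satisfy A1 and A2. This remains true when each duration takes at most two values and both $L/\kappa$ and $F(0)/F^*$ are bounded by a polynomial in $m$.

**Proof.** Take a graph with $e$ edges, no isolated vertices, and maximum cut $\nu\ge e/2$. For each vertex $v$ create a node with an arc $(0,v)$ of duration zero, and put $\varphi_v(s)=2\deg(v)(s-1)^+$. The time $s_v=x_v^+$ of this node is deterministic.

For each ordered pair $(u,v)$ of adjacent vertices, add four nodes $j,i,k,l$ and the following arcs.

| Arc | $(u,j)$ | $(j,i)$ | $(i,k)$ | $(j,k)$ | $(i,l)$ | $(v,l)$ |
|---|---|---|---|---|---|---|
| Duration | $R$ | $0$ | $0$ | $1$ | $0$ | $0$ |
| Price | $1/2$ | $0$ | $1$ | $0$ | $1/2$ | $1/2$ |

Each such block has its own independent $R$, equal to $0$ with probability $1/4$ and to $-2$ otherwise. For the moment all other prices are zero.

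Put $T=s_u+R$. The cost of a block is at least

$$\tfrac12(S_j-T)+\omega(x_i-S_j)+\tfrac12|S_i-s_v|\ \ge\ \omega(x_i-T)+\tfrac12|\max\{x_i,T\}-s_v|. \tag{22}$$

It equals the right-hand side when $x_j=x_k=x_l=-2$. Let $J(s_u,s_v)$ be the minimum over $x_i$ of the expected right-hand side. The function $J$ is $\frac32$-Lipschitzian in $s_u$ and $\frac12$-Lipschitzian in $s_v$. So replacing every $s_v$ by $\min\{s_v,1\}$ does not increase $\sum J+\sum\varphi_v$.

Let $s_u,s_v\in[0,1]$. We claim that the minimum defining $J$ is attained at $x_i=s_v$. The right-hand side of (22) is constant for $x_i\le s_u-2$, so it suffices to consider $x_i\ge s_u-2$. When $R=-2$, it is at least $|x_i-s_v|/2$ and vanishes at $x_i=s_v$. When $R=0$, it is $\frac32$-Lipschitzian in $x_i$. The claim follows because $\frac34\cdot\frac12=\frac14\cdot\frac32$. Thus

$$J(s_u,s_v)=\tfrac14\big[\omega(s_v-s_u)+\tfrac12(s_u-s_v)^+\big],\qquad J(s_u,s_v)+J(s_v,s_u)=\tfrac12-\tfrac18|s_u-s_v|.$$

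The sum of $|s_u-s_v|$ over the edges is convex. Any point of the unit cube can therefore be rounded, one coordinate at a time, to a cut without decreasing this sum. Hence the optimal value is $e/2-\nu/8$. It is attained at a point where every gap in (3) is at most $4$.

Add $\kappa$ to all prices. Then A2 holds, and the optimal value rises by at most $C_0\kappa e$, where $C_0$ is an absolute constant. For small $\kappa$ we have $3e/8\le F^*\le e$. A point with $F(x)\le(1+c)F^*$ now yields in polynomial time a cut of size at least

$$\nu-8(c+C_0\kappa)e\ge\big(1-16(c+C_0\kappa)\big)\nu.$$

It is NP-hard to approximate the maximum cut with any ratio greater than $16/17$ [18]. So it suffices to take $c$ and $\kappa$ to be small absolute constants. Then $L/\kappa$ and $F(0)$ are $O(e)$. Q.E.D.

## REFERENCES

1. Yu. M. Ermol'ev and V. I. Norkin, "Stochastic generalized gradient method for nonconvex nonsmooth stochastic optimization," Cybern. Syst. Anal., **34**, No. 2, 196–215 (1998).
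2. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," Found. Comput. Math., **20**, 119–154 (2020).
3. J. Bolte, T. Le, and E. Pauwels, "Subgradient sampling for nonsmooth nonconvex minimization," arXiv:2202.13744.
4. J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298.
5. C. A. Yano, "Setting planned leadtimes in serial production systems with tardiness costs," Manag. Sci., **33**, 95–106 (1987).
6. L. Gong, T. de Kok, and J. Ding, "Optimal leadtimes planning in a serial production system," Manag. Sci., **40**, 629–632 (1994).
7. A. J. Clark and H. Scarf, "Optimal policies for a multi-echelon inventory problem," Manag. Sci., **6**, 475–490 (1960).
8. Z. Atan, T. de Kok, N. P. Dellaert, R. van Boxel, and F. Janssen, "Setting planned leadtimes in customer-order-driven assembly systems," Manuf. Serv. Oper. Manag., **18**, 122–140 (2016).
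9. S. Jansen, Z. Atan, I. Adan, and T. de Kok, "Setting optimal planned leadtimes in configure-to-order assembly systems," Eur. J. Oper. Res., **273**, 585–595 (2019).
10. M. A. Begen and M. Queyranne, "Appointment scheduling with discrete random durations," Math. Oper. Res., **36**, 240–257 (2011).
11. S. Kunnumkal and H. Topaloglu, "Using stochastic approximation methods to compute optimal base-stock levels in inventory control problems," Oper. Res., **56**, 646–664 (2008).
12. J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," Oper. Res., **72** (2024).
13. X. Chen, Y. Hu, and M. Zhao, "Landscape of policy optimization for finite horizon MDPs with general state and action," arXiv:2409.17138.
14. Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems. Part I," IEEE Trans. Autom. Control, **17**, 15–22 (1972).
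15. H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in: Optimizing Methods in Statistics, Academic Press, New York (1971), pp. 233–257.
16. Yu. Nesterov and V. Shikhman, "Quasi-monotone subgradient methods for nonsmooth convex minimization," J. Optim. Theory Appl., **165**, 917–940 (2015).
17. A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in: Proc. 36th Int. Conf. on Machine Learning (2019).
18. J. Håstad, "Some optimal inapproximability results," J. ACM, **48**, 798–859 (2001).
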